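# A two-sided alive particle filter: unbiased marginal likelihood estimation with dependent propagations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alive particle filter (APF) propagates particles until $N+1$ of them have positive weight. Its marginal likelihood estimator is known to be unbiased when the propagations are conditionally independent and identically distributed. This requirement excludes systematic resampling and quasi-Monte Carlo. We show that the same estimator is unbiased for every *stationary* sequence of propagations, provided that the sequence is read in both directions and the $N+1$ successes are divided at random between them. The result allows real-valued measures of success and a hard budget. With a stratified sequence, the error drops to $o_P(N^{-1/2})$ for every model satisfying a second moment condition, and the variance to $o(1/N)$ for every model with bounded weights. No continuity is assumed, and the number of propagations is asymptotically unchanged. For finite $N$, the variance of each step is at most a universal constant times that of the APF. Finally, we prove that no estimator reading $N+1$ successes in a single direction can be unbiased for all stationary sequences and keep a bounded relative variance for rare events.

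## 1 Introduction

Particles with zero weight are common in approximate Bayesian computation, in partially observed jump processes and in probabilistic programs for phylogenetics. A filter with a fixed number of particles may then lose all of them. Le Gland and Oudjane (2006) avoided this by simulating until a prescribed amount of success has accumulated. For indicator weights, Amrein and Künsch (2011) and Del Moral et al. (2015) obtained unbiased likelihood estimators, based on the inverse sampling estimator of Haldane (1945).

Kudlicka et al. (2019) proved unbiasedness of the APF for arbitrary nonnegative weights, and Kudlicka et al. (2020) carried the proof over to rejection control. The most general result that we know of is the Frankenfilter of Sherlock et al. (2026, Theorem 1). It allows any nonnegative measure of success, as well as bounds on the number of simulations. In all these filters, every attempt draws its own multinomial ancestor and is propagated independently.

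Filters with a fixed number of particles are less restricted. They can use any unbiased resampling scheme, and sequential quasi-Monte Carlo beats the Monte Carlo rate under continuity and boundedness assumptions (Gerber and Chopin, 2015; Gerber, 2015). Inserting such schemes into the APF makes it biased, as Section 4.1 shows.

Our main contribution is to replace independence by stationarity in the theorem of Kudlicka et al. (2019), keeping the estimator and the number of alive particles as they are. We use this freedom to construct an unbiased alive filter that converges faster than the APF. We also show that the change of reading order cannot be avoided.

Several ingredients are classical. The identity behind unbiasedness is a form of Kac's formula and of the mass transport principle (Kac, 1947; Last and Thorisson, 2009). Dividing a number of steps at random between two directions occurs in the stepping-out procedure of Neal (2003). Our stratified sequence is the van der Corput sequence with the scrambling of Owen (1995), extended to negative indices. Mapping it along a space-filling curve follows He and Owen (2016), and sorting the ancestors follows Gerber and Chopin (2015). For a deterministic sample size, the $o(1/N)$ variance of scrambled sequences is due to Owen (1997) and Gerber (2015). Here the sample size depends on the points themselves.

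Section 2 fixes the notation. Section 3 presents the filter and the results, Section 4 works through two examples, and Section 5 discusses limitations. The proofs are in the supplementary material.

## 2 Background

### 2.1 State space model

The states $x_t$ take values in a standard Borel space, with $x_0$ fixed and $x_t\sim f_t(\cdot\mid x_{t-1})$ for $t=1,\dots,T$. A random initial state can be included in $x_1$. In a probabilistic program, $x_t$ is the execution state at the $t$-th observation.

Write $g_t(x)=g_t(y_t\mid x)\in[0,\infty)$ for the weight. A particle is *alive* if it lies in $A_t=\{g_t>0\}$. Define

$$\gamma_t(\varphi)=\mathbb E\Big[\varphi(x_t)\prod_{t'=1}^t g_{t'}(x_{t'})\Big],\qquad Z_t=\gamma_t(1),\qquad \eta_t=\frac{\gamma_{t-1}f_t}{Z_{t-1}}.$$

We assume $0<Z_t<\infty$. The marginal likelihood is $Z=Z_T=p(y_{1:T})$, and $\eta_t$ is the predictive distribution of $x_t$. We also use

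$$h_T=1,\qquad \varphi_t=g_th_t,\qquad h_{t-1}(x)=\int\varphi_t(x')f_t(dx'\mid x),$$

with $0\cdot\infty=0$. Thus $\varphi_t(x)=p(y_{t:T}\mid x_t=x)$.

### 2.2 Alive particle filter

A particle filter maintains a weighted empirical measure $\widehat\gamma_t$ with total mass $\widehat Z_t$, starting from $\widehat\gamma_0=\delta_{x_0}$. Let $\mathcal F_t$ be its history up to time $t$. Resampling one ancestor and propagating it gives a draw from

$$\mu_t=\widehat\gamma_{t-1}f_t/\widehat Z_{t-1}.$$

The APF makes independent draws from $\mu_t$ until $N+1$ are alive, and discards the last one. If this takes $P_t$ propagations and the retained positive weights are $w_t^{(1)},\dots,w_t^{(N)}$, its estimator is

$$\widehat Z=\prod_{t=1}^T\frac{\sum_{n=1}^N w_t^{(n)}}{P_t-1}.\tag{1}$$

Theorem 1 of Kudlicka et al. (2019) states that $\mathbb E[\widehat Z]=Z$.

If a step never ends or produces total mass zero, we set its output and all later measures to zero. The APF needs this convention too, when $\mu_t(A_t)=0$.

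## 3 Methods

### 3.1 Two-sided alive particle filter

A *stream* at time $t$ is a sequence $(X_i)_{i\in\mathbb Z}$ that, conditionally on $\mathcal F_{t-1}$, is stationary with marginal distribution $\mu_t$. No mixing or ergodicity is required. Its terms are generated only when needed.

> **Algorithm 1: Two-sided APF.** For $t=1,\dots,T$:
>
> 1. Choose a stream and, independently, draw $J$ uniformly from $\{1,\dots,N\}$.
> 2. Propagate $X_0,X_{-1},\dots$ until $J$ of these are alive. Call the last index $a$.
> 3. Propagate $X_1,X_2,\dots$ until $N+1-J$ of these are alive. Call the last index $b$.
> 4. Set $P_t=b-a+1$, take the window $W=\{a,\dots,b-1\}$, and set
> $$\widehat\gamma_t=\frac{\widehat Z_{t-1}}{|W|}\sum_{i\in W}g_t(X_i)\,\delta_{X_i}.$$

The window contains exactly $N$ alive particles and has size $P_t-1$. Hence $\widehat Z=\widehat Z_T$ is again given by (1). The following are all streams.

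- **Independent draws from $\mu_t$.** Algorithm 1 is then the APF, since the order in which the draws are read is immaterial.
- **Any unbiased resampling scheme.** Let the scheme produce $N$ ancestors. Repeat this list periodically with a uniformly random phase, and propagate each entry independently. If all weights are positive, $W$ contains each entry of the list once, and we recover the bootstrap filter with that scheme.
- **Markov chains.** Draw $X_0\sim\mu_t$ and run a $\mu_t$-reversible kernel in both directions.

Two optional modifications provide the features introduced by Sherlock et al. (2026), although the stopping rules differ from theirs.

*General success.* Let $s_t\ge0$ be a finite measurable function that is positive on $A_t$. Draw $V$ uniformly from $[0,N)$. End step 2 as soon as $\sum_{i=a}^0s_t(X_i)>V$, and end step 3 as soon as $\sum_{i=1}^bs_t(X_i)\ge N-V$. The choice $s_t=\mathbf 1_{A_t}$ gives Algorithm 1 with $J=\lfloor V\rfloor+1$. Since $P_t>N/\sup s_t$, bounding $s_t$ imposes a minimum number of propagations.

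*Hard budget.* Fix $M\ge1$. Independently choose a block $B$ uniformly among the $M$ blocks of $M$ consecutive integers that contain $0$. Of the propagations required by steps 2 and 3, make those with index in $B$ first. If both steps finish within $M+1$ propagations in total, use $W$. Otherwise stop, and replace $W$ by $W\cap B$, which is already determined. This version always terminates.

**Theorem 1.** *For every $N\ge1$ and every choice of streams, with or without either modification,*

$$\mathbb E[\widehat\gamma_t(\varphi)]=\gamma_t(\varphi)\qquad\text{for all }t\text{ and all measurable }\varphi\ge0.$$

*In particular, $\mathbb E[\widehat Z]=p(y_{1:T})$.*

Appendix A contains the proof. The remaining results concern Algorithm 1 without the modifications.

### 3.2 Stratified propagation

For each $k\ge0$, draw fair bits $\beta_k(0),\dots,\beta_k(2^k-1)$, with all bits mutually independent. Extend them to $i\in\mathbb Z$ and combine them by

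$$\beta_k(i+2^k)=1-\beta_k(i),\qquad u_i=\sum_{k\ge0}2^{-k-1}\beta_k(i).\tag{2}$$

Any $2^k$ consecutive terms of $\beta_k$ are independent fair bits and determine the whole sequence $\beta_k$. Therefore $(u_i)$ has uniform marginals, and its law is invariant under shifts and reflections of $\mathbb Z$.

Identify the state space with a Borel subset of $[0,1)$. Write a propagation as a measurable function $F_t(x,z)$ of the ancestor $x$ and a uniform variable $z$. Both are always possible. In a program, the digits of $z$ supply all the random choices.

Let $Q_t$ be the quantile function of $\widehat\gamma_{t-1}/\widehat Z_{t-1}$. Let $v(u)$ and $z(u)$ be formed from the alternate binary digits of $u$, so that they are independent and uniform when $u$ is uniform. The *stratified stream* is

$$X_i=H_t(u_i),\qquad H_t(u)=F_t\big(Q_t(v(u)),z(u)\big),$$

with fresh bits for each $t$.

To state a rate, put $\Phi_t(x,z)=\varphi_t(F_t(x,z))$. Let $\varepsilon_t(r)$ be the distance in $L^2(\gamma_{t-1}\otimes dz)$ from $\Phi_t$ to the functions that are constant on dyadic squares of side $2^{-r}$.

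**Theorem 2.** *Assume $\eta_t(\varphi_t^2)<\infty$ for all $t$, and let $N\to\infty$.*

*(a) With the stratified stream, $\sqrt N(\widehat Z-Z)\to0$ in probability.*

*(b) If the weights are bounded, the stratified stream gives $\operatorname{var}\widehat Z=o(1/N)$. If also $\varepsilon_t(r)^2=O(2^{-\alpha r})$ for some $\alpha>0$ and all $t$, then*

$$\operatorname{var}\widehat Z=O\big(N^{-1-\alpha/(2+3\alpha)}\big).$$

*(c) In contrast, the APF satisfies*

$$\liminf_{N\to\infty} N\operatorname{var}\widehat Z\ \ge\ \sigma^2:=\sum_{t=1}^T Z_{t-1}^2\,\eta_t(A_t)\operatorname{var}_{\eta_t}(\varphi_t).$$

*(d) For both filters, $P_t/N\to1/\eta_t(A_t)$ in probability.*

The constant $\sigma^2$ is positive unless every $\varphi_t$ is $\eta_t$-almost surely constant. For all other models with bounded weights, the ratio of the two variances tends to zero while the ratio of the numbers of propagations tends to one.

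Alive filters are mostly used when survival is rare, so we also need a guarantee that is uniform in the survival probability. Write $\widehat\mu_t(\varphi)=|W|^{-1}\sum_{i\in W}\varphi(X_i)$.

**Theorem 3.** *There is a universal constant $C$ such that the following hold for every $N\ge3$.*

*(a) Fix the particles at time $t-1$, and let $0\le\varphi\in L^2(\mu_t)$ vanish outside $A_t$. The variance of $\widehat\mu_t(\varphi)$ with the stratified stream is at most $C$ times its variance with independent draws.*

*(b) Suppose $\varphi_t(x')f_t(A_t\mid x)\le\kappa\,h_{t-1}(x)$ for all $t,x,x'$. Then the stratified stream gives*

$$\operatorname{var}(\widehat Z/Z)\le(1+C\kappa/N)^T-1.$$

The condition in (b) holds, for example, if each $\varphi_t$ varies by at most a factor $\kappa$ over $A_t$, however improbable $A_t$ is. Theorems 2 and 3 are proved in Appendix B.

### 3.3 Necessity of reading in both directions

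One might hope to keep the usual reading order $X_1,X_2,\dots$ and repair formula (1) instead. This fails already for one step with indicator weights. The data up to the $(N+1)$-th success then consist of the position $k_0$ of the first success and the subsequent gaps $k_1,\dots,k_N$.

**Theorem 4.** *Fix $N\ge1$. Suppose that a real-valued estimator $\widehat p(k_0,\dots,k_N)$ is unbiased for the success probability on every nonzero periodic binary sequence with uniformly random phase. Then, for independent trials with success probability $p$,*

$$\mathbb E[\widehat p^{\,2}]/p^2\to\infty\qquad\text{as }p\to0.$$

By comparison, the two-sided estimator is unbiased on all these sequences. For independent trials and $N\ge2$, its relative variance is at most $1/(N-1)$ for every $p$ (Lemma 5). Appendix C proves Theorem 4.

## 4 Examples

### 4.1 Balanced resampling

Take two ancestors of equal weight. Offspring of the first always have weight one, and offspring of the second always die. The likelihood factor is $1/2$. Use the ancestors alternately, starting from a random one.

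With the usual reading order, $P_t$ equals $2N+1$ or $2N+2$ with equal probability, so

$$\mathbb E\Big[\frac N{P_t-1}\Big]=\frac12-\frac1{4(2N+1)}.$$

In Algorithm 1, $P_t-1=2N$ always, and the estimate is exactly $1/2$.

### 4.2 Constant-rate birth-death model

Consider the program of Kudlicka et al. (2019, Algorithm 3) with fixed positive speciation and extinction rates. On a branch of length $\Delta$ it simulates $c\sim\operatorname{Poisson}(\lambda\Delta)$ hidden subtrees. The weight is a constant times $2^c$ if all of them die out, and zero otherwise.

The branches are independent, so $\varphi_t$ is a multiple of $g_t$. The weight is not constant, and $\mathbb E[4^c]=e^{3\lambda\Delta}$ is finite. Theorem 2 therefore applies with $\sigma^2>0$.

Although the weights are unbounded, the variance also improves. The function $g_t\circ H_t$ does not depend on the ancestors, so the $T$ factors in (1) are independent. Each has variance $o(1/N)$ by (6) below. Thus $\operatorname{var}\widehat Z=o(1/N)$ with the stratified stream, against at least $(\sigma^2-o(1))/N$ for the APF.

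With random rates, including delayed sampling, Theorem 1 applies as it stands. The moment condition of Theorem 2 must then be checked for the chosen prior.

## 5 Discussion and conclusion

Unbiasedness of the alive estimator needs only stationarity, once the window is placed at random around the starting index. Alive filters can therefore use low-variance resampling and quasi-Monte Carlo inside pseudo-marginal methods. The stratified stream removes the entire $N^{-1/2}$ term of the error, for arbitrary measurable survival sets.

There are limitations. Theorem 2 is for fixed $T$, and the gain may appear slowly when a propagation depends on many random choices. We have not optimized the exponent in Theorem 2(b) or the constant in Theorem 3. Cost is counted in propagations, whereas the stratified stream also sorts the ancestors and stores the bits already drawn. A periodic resampling stream may contain no ancestor able to survive, so it should be used with the hard budget. We report no numerical experiments, and the practical gain in phylogenetic programs remains to be measured.

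# Supplementary material

When treating a single step, we condition on $\mathcal F_{t-1}$ and drop the index $t$. We write $L=|W|$, and an average over an infinite window is zero. The letter $C$ denotes a universal constant whose value may change from line to line.

## A Proof of unbiasedness

**Lemma 1.** *With or without the modifications, every measurable $k\ge0$ satisfies*

$$\mathbb E\Big[\frac1L\sum_{i\in W}k(X_i,L);\ L<\infty\Big]=\mathbb E\big[k(X_0,L);\ L<\infty\big].$$

*Proof.* It suffices to treat a general success function $s$. Define $(\ell_i)_{i\in\mathbb Z}$ by $\ell_0=V$ and $\ell_i-\ell_{i-1}=s(X_i)$. The stopping rules give

$$\{a,\dots,b-1\}=\{i:0\le\ell_i<N\},$$

where $a=-\infty$ and $b=\infty$ are allowed. Partition $\mathbb Z$ according to the value of $\lfloor\ell_i/N\rfloor$.

If there is a budget, write $B=\{-K,\dots,M-1-K\}$ with $K$ uniform on $\{0,\dots,M-1\}$. Subdivide each class with more than $M$ elements according to the value of $\lfloor(i+K)/M\rfloor$. Steps 2 and 3 finish within the budget exactly when $b-a\le M$. So, with or without a budget, the window used is the class containing $0$.

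Let $\omega=(X,V,K)$, omitting $K$ if there is no budget, and define

$$\theta\omega=\big((X_{i+1})_{i\in\mathbb Z},\ (V+s(X_1))\bmod N,\ (K+1)\bmod M\big).$$

This map is invertible. It preserves the law of $\omega$, because $X$ is stationary and, given $X$, the other coordinates are rotated uniform variables.

The partition belonging to $\theta^i\omega$ is the partition belonging to $\omega$ translated by $-i$. Hence $i\in W(\omega)$ if and only if $-i\in W(\theta^i\omega)$, and in that case the two windows have the same size. Therefore

$$\mathbb E\Big[\frac{\mathbf 1\{i\in W\}}Lk(X_i,L);\ L<\infty\Big]=\mathbb E\Big[\frac{\mathbf 1\{-i\in W\}}Lk(X_0,L);\ L<\infty\Big].$$

Summing over $i\in\mathbb Z$ proves the claim. ∎

**Lemma 2.** *If $\varphi\ge0$ vanishes outside $A$, then $\mathbb E[\widehat\mu(\varphi)]=\mu(\varphi)$.*

*Proof.* Fix $\epsilon>0$. Apply the Poincaré recurrence theorem to the shift and to its inverse. Almost surely on $\{s(X_0)>\epsilon\}$, we have $s(X_i)>\epsilon$ for infinitely many $i$ of each sign, and thus $L<\infty$. Letting $\epsilon\downarrow0$ shows that $L<\infty$ almost surely on $\{X_0\in A\}$. Lemma 1 now gives

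$$\mathbb E[\widehat\mu(\varphi)]=\mathbb E[\varphi(X_0);L<\infty]=\mu(\varphi).\qquad∎$$

**Proof of Theorem 1.** The function $g_t\varphi$ vanishes outside $A_t$. By Lemma 2,

$$\mathbb E[\widehat\gamma_t(\varphi)\mid\mathcal F_{t-1}]=\widehat Z_{t-1}\mu_t(g_t\varphi)=\widehat\gamma_{t-1}\big(f_t(g_t\varphi)\big).$$

The outer expressions also agree when $\widehat Z_{t-1}=0$. The exact measures satisfy $\gamma_t(\varphi)=\gamma_{t-1}(f_t(g_t\varphi))$ and $\gamma_0=\widehat\gamma_0$. Induction on $t$ completes the proof. ∎

## B Proofs of the error bounds

### B.1 A maximal inequality

For $\psi\in L^2[0,1)$, let $\|\psi\|$ be its norm. Let $E_k\psi$ be its average over the dyadic intervals of length $2^{-k}$, and let $\mathcal G_k=\sigma(\beta_l:l<k)$. The sequence (2) has two properties.

**(S1)** Given $\mathcal G_k$, any $2^k$ consecutive points are independent and uniform on distinct dyadic intervals of length $2^{-k}$.

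Indeed, two distinct indices in such a block differ by an odd multiple of $2^l$ for some $l<k$, so their digits $\beta_l$ differ. The digits $\beta_l(i)$ with $l\ge k$ and $i$ in the block are independent fair bits, independent of $\mathcal G_k$.

**(S2)** The points $u_i$ and $u_{i+2^k}$ lie in opposite halves of the same dyadic interval of length $2^{-k}$.

Indeed, $2^k$ is a period of $\beta_l$ for every $l<k$, while $\beta_k$ is flipped.

For real $n>0$, define

$$R_n(\psi)=\sup_I\Big|\frac1{|I|}\sum_{i\in I}\psi(u_i)-\int_0^1\psi\Big|,$$

where $I$ ranges over the finite integer intervals with $0\in I$ and $|I|\ge n$. This quantity is subadditive in $\psi$.

**Lemma 3.** *For every $\psi\in L^2[0,1)$ and $j\ge0$,*

$$\mathbb E[R_n(\psi)^2]\le\frac{C\operatorname{var}\psi}{n},\qquad \mathbb E[R_n(E_j\psi)^2]\le\frac{C\,2^j\operatorname{var}\psi}{n^2}.$$

*Proof.* Assume $\int\psi=0$, and put $S_l(\chi)=\sum_{i=1}^l\chi(u_i)$. Suppose $E_k\chi=0$. By (S1), the first $2^k$ summands are independent and centered given $\mathcal G_k$, with total variance $2^k\|\chi\|^2$. Doob's inequality gives

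$$\Big\|\max_{l\le2^k}|S_l(\chi)|\Big\|_2\le2\cdot2^{k/2}\|\chi\|.\tag{3}$$

Apply this to $d_k=E_{k+1}\psi-E_k\psi$. By (S2), $d_k(u_{i+2^k})=-d_k(u_i)$. Hence $S_{2^k+l}(d_k)=S_{2^k}(d_k)-S_l(d_k)$, and these partial sums have period $2^{k+1}$. It follows that

$$\Big\|\sup_{l\ge0}|S_l(d_k)|\Big\|_2\le4\cdot2^{k/2}\|d_k\|.$$

The $d_k$ are orthogonal. Summing over $k<j$ and using the Cauchy–Schwarz inequality yields

$$\Big\|\sup_{l\ge0}|S_l(E_j\psi)|\Big\|_2\le4\cdot2^{j/2}\|\psi\|.\tag{4}$$

Adding (3) for $\chi=\psi-E_j\psi$ gives

$$\Big\|\max_{l\le2^j}|S_l(\psi)|\Big\|_2\le6\cdot2^{j/2}\|\psi\|.\tag{5}$$

By reflection, (4) and (5) also hold for sums along $u_0,u_{-1},\dots$. A sum over an interval containing $0$ is one forward sum plus one backward sum. So (4) proves the second claim.

For the first claim, consider the intervals with $2^{j-1}<|I|\le2^j$. By (5), the largest absolute average over these has $L^2$ norm at most $24\cdot2^{-j/2}\|\psi\|$. Square this bound and sum over all $j$ with $2^j\ge n$. ∎

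In particular, for each fixed $\psi\in L^2$,

$$\mathbb E[R_N(\psi)^2]\le C\Big(\frac{\|\psi-E_j\psi\|^2}N+\frac{2^j\|\psi\|^2}{N^2}\Big)\ \text{ for all }j,\quad\text{so}\quad\mathbb E[R_N(\psi)^2]=o(1/N).\tag{6}$$

### B.2 Variance of one step

Let $p=\mu(A)$, and let $0\le\varphi\in L^2(\mu)$ vanish outside $A$. If $p=0$, then $\widehat\mu(\varphi)=\mu(\varphi)=0$ and the bounds below are trivial. Assume $p>0$.

With the stratified stream, (S1) shows that a block of $2^k$ propagations contains no alive particle with probability at most $e^{-2^kp}$. There are therefore almost surely infinitely many alive particles in each direction, and $N\le L<\infty$. With $\psi=\varphi\circ H$, we obtain

$$|\widehat\mu(\varphi)-\mu(\varphi)|\le R_N(\psi).\tag{7}$$

The next lemma gains an additional factor $p$.

**Lemma 4.** *For the stratified stream and $N\ge3$,*

$$\operatorname{var}\widehat\mu(\varphi)\le Cp\operatorname{var}_\mu(\varphi)/N.$$

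*Proof.* Put $n=(N-1)/(8ep)$. On $\{L\ge n\}$ the error is at most $R_n(\psi)$, and Lemma 3 bounds this contribution as required.

Since $L\ge N$, the event $\{L<n\}$ is empty unless $p<1/2$. Assume $p<1/2$. The inequality $\mu(\varphi)^2\le p\mu(\varphi^2)$ then gives $\mu(\varphi^2)\le2\operatorname{var}_\mu(\varphi)$.

Let $x\ge1$. If $L\le x$, at least $N-1$ indices with $0<|i|\le x-1$ are alive. All indices with $|i|\le x-1$ lie in a block of size $2^k\le4x$. Condition on $\mathcal G_k$ and $u_0$. By (S1), the other points of this block are alive independently, with probabilities summing to at most $4xp$. Hence

$$\mathbb P(L\le x\mid u_0)\le\frac{(4xp)^{N-1}}{(N-1)!}\le\Big(\frac x{2n}\Big)^{N-1}.$$

This bound is trivial for $0<x<1$. It gives $\mathbb P(L<n\mid u_0)\le2^{1-N}$ and

$$\mathbb E[L^{-1};L<n\mid u_0]=\int_0^\infty\frac{\mathbb P(L\le x,\ L<n\mid u_0)}{x^2}\,dx\le\frac{2^{1-N}}n\Big(\frac1{N-2}+1\Big)\le\frac{2^{2-N}}n.$$

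At most $N$ terms of the window average are nonzero, so $\widehat\mu(\varphi)^2\le(N/L)\,\widehat\mu(\varphi^2)$. By Lemma 1,

$$\mathbb E[\widehat\mu(\varphi)^2;L<n]\le N\,\mathbb E[\varphi(X_0)^2L^{-1};L<n]\le C2^{-N}p\,\mu(\varphi^2).$$

Also $\mu(\varphi)^2\,\mathbb P(L<n)\le2^{1-N}p\,\mu(\varphi^2)$. The squared error is at most $\widehat\mu(\varphi)^2+\mu(\varphi)^2$, and $2^{-N}\le1/N$. This proves the claim. ∎

For comparison, we record the elementary bounds for inverse sampling.

**Lemma 5.** *For independent draws and $N\ge2$,*

$$\frac{p\operatorname{var}_\mu(\varphi)}{N+1}\le\operatorname{var}\widehat\mu(\varphi)\le\frac{p\,\mu(\varphi^2)}{N-1}.$$

*Proof.* The estimator is $\rho=N/(P-1)$ times the average of $\varphi$ over $N$ independent draws from $\mu(\cdot\mid A)$. These draws are independent of $P$. Let $\tau^2$ be the variance of $\varphi$ under $\mu(\cdot\mid A)$. Then $p^2\tau^2=p\mu(\varphi^2)-\mu(\varphi)^2$ and

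$$\operatorname{var}\widehat\mu(\varphi)=\frac{\mathbb E[\rho^2]\,\tau^2}N+\frac{\mu(\varphi)^2}{p^2}\operatorname{var}\rho.\tag{8}$$

The variable $P$ is negative binomial, with mean $(N+1)/p$ and variance $(N+1)(1-p)/p^2$. Summing its probability mass function gives

$$\mathbb E[\rho]=p,\qquad\mathbb E\Big[\frac{N(N-1)}{(P-1)(P-2)}\Big]=p^2.$$

Thus $\mathbb E[\rho^2]\le p^2N/(N-1)$, and (8) gives the upper bound.

Next, $\operatorname{cov}(\rho,P)=N-p\,\mathbb E[P-1]=-(1-p)$. The Cauchy–Schwarz inequality gives $\operatorname{var}\rho\ge p^2(1-p)/(N+1)$. Insert this and $\mathbb E[\rho^2]/N\ge p^2/(N+1)$ into (8) to obtain the lower bound. ∎

### B.3 The complete filter

**Lemma 6.** *For both the independent and the stratified stream, $\widehat\gamma_t(\varphi)\to\gamma_t(\varphi)$ in probability for every $\gamma_t$-integrable $\varphi\ge0$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. By the induction hypothesis, $\widehat Z_{t-1}\mu_t(g_t\varphi)\to\gamma_t(\varphi)$. It remains to treat $\widehat Z_{t-1}(\widehat\mu_t-\mu_t)(g_t\varphi)$. Split $g_t\varphi$ into $\min(g_t\varphi,\Lambda)$ and $(g_t\varphi-\Lambda)_+$.

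The first part contributes a conditionally centered term with conditional variance at most $C\widehat Z_{t-1}^2\Lambda^2/N$, by Lemmas 4 and 5. This term tends to zero in probability. By Lemma 2 and Theorem 1, the second part contributes a term with $L^1$ norm at most $2Z_{t-1}\eta_t((g_t\varphi-\Lambda)_+)$. This bound does not depend on $N$ and vanishes as $\Lambda\to\infty$. ∎

By Lemma 2, $Y_t=\widehat\gamma_t(h_t)$ is a martingale from $Y_0=Z$ to $Y_T=\widehat Z$. It satisfies

$$Y_{t-1}=\widehat Z_{t-1}\mu_t(\varphi_t),\qquad D_t:=Y_t-Y_{t-1}=\widehat Z_{t-1}(\widehat\mu_t-\mu_t)(\varphi_t),\tag{9}$$

with $D_t=0$ when $\widehat Z_{t-1}=0$.

**Proof of Theorem 2.** Fix $t$. The moment assumption says that $\Phi_t\in L^2(\gamma_{t-1}\otimes dz)$. Let $\Phi_t^r$ be its average under this measure on each dyadic square of side $2^{-r}$, set to zero on null squares. Let $B_r<\infty$ be the maximum of $\Phi_t^r$. The distance from $\Phi_t$ to $\Phi_t^r$ is $\varepsilon_t(r)$, which tends to zero by martingale convergence.

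Given $\mathcal F_{t-1}$, define

$$\psi(u)=\Phi_t\big(Q_t(v(u)),z(u)\big),\qquad\psi'(u)=\Phi_t^r\big(Q_t(v(u)),z(u)\big).$$

Theorem 1, applied to the function $x\mapsto\int(\Phi_t-\Phi_t^r)^2(x,z)\,dz$, gives

$$\mathbb E\big[\widehat Z_{t-1}\|\psi-\psi'\|^2\big]=\varepsilon_t(r)^2.\tag{10}$$

Let $j\ge r$. Up to null sets, dyadic intervals of length $4^{-j}$ in $u$ correspond to dyadic squares of side $2^{-j}$ in $(v,z)$. The function $v\mapsto\lfloor2^rQ_t(v)\rfloor$ is nondecreasing and takes at most $2^r$ values. So $\psi'$ is constant on each of these squares, except in at most $2^r$ of the $2^j$ columns. Consequently

$$\|\psi'-E_{2j}\psi'\|^2\le B_r^2\,2^{r-j}.\tag{11}$$

Decompose

$$\psi=(\psi-\psi')+(\psi'-E_{2j}\psi')+E_{2j}\psi'.$$

Apply the first bound of Lemma 3 to the first two terms, and the second bound to the last term. Together with (7) and (9)–(11), this gives, for every $\Lambda>0$,

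$$N\,\mathbb E[D_t^2;\widehat Z_{t-1}\le\Lambda]\le C\Big(\Lambda\,\varepsilon_t(r)^2+\Lambda^2B_r^2\big(2^{r-j}+4^j/N\big)\Big).\tag{12}$$

Let $N\to\infty$, then $j\to\infty$, then $r\to\infty$. This shows that the left side of (12) tends to zero as $N\to\infty$.

(a) Theorem 1 gives $\mathbb P(\widehat Z_{t-1}>\Lambda)\le Z_{t-1}/\Lambda$ for all $N$. Hence $\sqrt N D_t\to0$ in probability. Sum over $t$.

(b) With bounded weights, $\widehat Z_{t-1}$ and $B_r$ are bounded by constants that do not depend on $N$ or $r$. For large $\Lambda$, (12) therefore bounds $N\,\mathbb E[D_t^2]$. Since $\operatorname{var}\widehat Z=\sum_t\mathbb E[D_t^2]$, the first claim follows. For the rate, take

$$r=\Big\lfloor\frac{\log_2N}{2+3\alpha}\Big\rfloor,\qquad j=\lceil(1+\alpha)r\rceil.$$

Each term on the right of (12) is then $O(2^{-\alpha r})=O(N^{-\alpha/(2+3\alpha)})$.

(c) By (9), orthogonality of martingale increments and Lemma 5,

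$$(N+1)\operatorname{var}\widehat Z\ge\sum_t\mathbb E\big[\widehat Z_{t-1}^2\,\mu_t(A_t)\operatorname{var}_{\mu_t}(\varphi_t)\big].$$

This holds trivially if the variance is infinite. By Lemma 6, the random variable in the $t$-th term converges in probability to the $t$-th term of $\sigma^2$. Apply Fatou's lemma.

(d) We have $N/(P_t-1)=\widehat\mu_t(\mathbf 1_{A_t})$. Its conditional variance is at most $C/N$ by Lemmas 4 and 5. Its conditional mean is $\mu_t(A_t)$, which converges in probability to $\eta_t(A_t)>0$ by Lemma 6. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 4 and the lower bound in Lemma 5.

For (b), integrate the hypothesis over $x$ with respect to $\widehat\gamma_{t-1}/\widehat Z_{t-1}$. This gives $\mu_t(A_t)\varphi_t\le\kappa\mu_t(\varphi_t)$, and hence $\mu_t(A_t)\mu_t(\varphi_t^2)\le\kappa\mu_t(\varphi_t)^2$. By (9) and Lemma 4,

$$\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le(1+C\kappa/N)\,Y_{t-1}^2.$$

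Iterating over $t$ proves the bound. ∎

## C Proof that one direction does not suffice

**Proof of Theorem 4.** Define

$$G(k_0,\dots,k_N)=\sum_{r=1}^{k_0}\widehat p(r,k_1,\dots,k_N),$$

and put $n=2N+1$. Consider a periodic sequence whose gaps between successes are $k_0,\dots,k_{n-1}$, repeated cyclically. Its success probability is $n/\sum_ik_i$. Averaging $\widehat p$ over its $\sum_ik_i$ phases, unbiasedness gives

$$\sum_{i=0}^{n-1}G(k_i,\dots,k_{i+N})=n\tag{13}$$

for all positive integers $k_0,\dots,k_{n-1}$, with indices taken modulo $n$.

Suppose that $\mathbb E[\widehat p^{\,2}]/p^2$ stays bounded for independent trials along some sequence $p\to0$, with $p\le1/2$. On $(0,1)^{N+1}$, define

$$q_p(x)=p^{-1}\,\widehat p\big(\lceil x_0/p\rceil,\dots,\lceil x_N/p\rceil\big).$$

For independent trials, $k_0,\dots,k_N$ are independent geometric variables. Each value up to $\lceil1/p\rceil$ has probability at least $p(1-p)^{1/p}\ge p/4$. Therefore

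$$\int q_p^2\le4^{N+1}\,\mathbb E[\widehat p^{\,2}]/p^2.$$

A subsequence of $q_p$ thus converges weakly in $L^2$ to some $q$.

The function $G(\lceil x_0/p\rceil,\dots,\lceil x_N/p\rceil)$ differs from $\int_0^{x_0}q_p(y,x_1,\dots,x_N)\,dy$ by at most $p|q_p(x)|$. Along the subsequence it therefore converges weakly to

$$G_*(x)=\int_0^{x_0}q(y,x_1,\dots,x_N)\,dy.$$

For almost every $(x_1,\dots,x_N)$, this limit is continuous in $x_0$ and tends to zero as $x_0\downarrow0$. Taking weak limits in (13) gives

$$\sum_{i=0}^{n-1}G_*(x_i,\dots,x_{i+N})=n\qquad\text{for almost every }x\in(0,1)^n.\tag{14}$$

We now remove the arguments of $G_*$ one at a time. Suppose that, up to null sets, $G_*$ depends only on $x_0,\dots,x_m$, where $1\le m\le N$. This is true for $m=N$. Since $n>2m$, the term $i=0$ is the only term in (14) that involves both $x_0$ and $x_m$.

Replace $x_m$ by $x_m'$ in (14) and subtract. It follows that

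$$G_*(x_0,\dots,x_m,\dots)-G_*(x_0,\dots,x_m',\dots)$$

is almost everywhere independent of $x_0$. For almost every value of the other variables, this difference is continuous in $x_0$ and tends to zero as $x_0\downarrow0$. It is therefore zero, and $G_*$ does not depend on $x_m$.

By induction, $G_*$ depends only on $x_0$. Equation (14) then forces $G_*=1$ almost everywhere. This contradicts $G_*\to0$ as $x_0\downarrow0$. ∎
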